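# $H_E$, a Euclidean Structure Sensitive Entropy, and How Far Distance Determines It

Claude

*Autonomous unpublished manuscript*

**Abstract**

A measure on partitions of a set of states induces both a distance and a structure-sensitive entropy. Does the distance determine the entropy? If it does, how accurately must it be known? These questions are answered here for Euclidean distance and sources of finite variance $\tau^2$. All structures that reproduce the distance on the whole of $\mathbb R^n$ have the same entropy, $H_E$. If they reproduce it with relative error $\varepsilon$, their entropies agree to within $o(\tau)$, uniformly over sources, if and only if $\varepsilon n\to0$. For a Gaussian source with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the necessary and sufficient condition is $\varepsilon\Lambda=o(\tau)$, where $\Lambda^2=\sum_k k\lambda_k$. The largest entropy of that source is $\tau+\varepsilon\Lambda$ up to universal factors. For the standard Gaussian the critical accuracy is therefore $n^{-1/2}$.

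# Introduction

Sattath (1) describes a structure on states by a measure on partitions, and defines its entropy $H_S$ by integrating the entropies of the partitions. His two main examples, hierarchies and the real line, both start from a distance. He cautions that several structures may convey the same relation between states (section 2.8 of (1)), and that his product construction does not capture Euclidean distance (section 3.3 of (1)). This leaves the question of how much $H_S$ can depend on the choice among structures that do convey Euclidean distance, exactly or approximately.

Part 1 introduces the structure made of hyperplanes and its entropy $H_E$. It shows that a structure with nearly the same distance splits small samples in nearly the same way, regardless of dimension. Any large change in entropy must therefore come from cells of small probability.

Part 2 bounds the entropy of such cells for an arbitrary source of finite variance, and shows that the dependence on dimension is best possible.

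Part 3 does the same for each individual Gaussian source. This requires an isoperimetric inequality, and a way of charging many scales of cells to a single error $\varepsilon$.

The table summarizes the results.

| Sources | Relative error $\varepsilon$ fixes the entropy to within $o(\tau)$ exactly when | Part |
|---|---|---|
| all of finite variance in $\mathbb R^n$, uniformly | $\varepsilon n\to0$ | 2 |
| Gaussian | $\varepsilon\,(\sum_k k\lambda_k/\sum_k\lambda_k)^{1/2}\to0$ | 3 |
| standard Gaussian | $\varepsilon\sqrt n\to0$ | 3 |

The exact case rests on known ideas. Uniqueness of cut decompositions is studied in (2), and representation of distances by measures on hyperplanes in (3). That equality in the triangle inequality forces cuts to be monotone is the starting point of (4) and (5). The closest stability results I know concern monotone sets in the Heisenberg group (6) and the cosine transform in a fixed dimension (7). Neither concerns entropy. Bounds on mutual information through Fisher information, such as (8), need a smooth channel, which a partition is not. The contribution here is the sharp dependence on error, dimension and covariance. To my knowledge that question has not been posed before.

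# Part 1 – Structures that reproduce Euclidean distance

## Section 1.1 A distance need not determine an entropy

Take $N$ equiprobable states at mutual distance 1. The partition into singletons, with weight 1, induces this distance and has entropy $\log N$. A uniformly random two-coloring, with total weight 2, induces the same distance and has entropy at most $2\log2$.

These states can be placed at the vertices of a regular simplex. It is therefore essential below that the distance is reproduced on all of $\mathbb R^n$, and not only on the support of the source.

## Section 1.2 Definitions and notation

Logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between occurrences. $G$ is a standard Gaussian vector, $\gamma$ its law and $\varphi$ its density, in the dimension required by the context.

**Definition 1.2.1.** (structures and sources):

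1. A **structure** on $\mathbb R^n$ is a σ-finite measure space $(S,\hat S)$ with a jointly measurable map $(s,x)\mapsto s(x)\in\mathbb N$. The level sets of $s$ are its **cells**. Structures are added, and multiplied by nonnegative numbers, as measures.
2. A **source** is the law $P$ of a random vector $X$ with $0<\tau^2=\mathbb E|X-\mathbb EX|^2<\infty$.
3. Following (1), the induced distance and entropy are
$$D_S(x,y)=\hat S\{s:s(x)\ne s(y)\},\qquad H_S(P)=\int H(s(X))\,d\hat S(s).$$
4. For $0\le\varepsilon\le1$, a structure is **$\varepsilon$-faithful** if for all $x,y\in\mathbb R^n$
$$(1-\varepsilon)|x-y|\le D_S(x,y)\le|x-y|.$$
5. The **spread** $\Delta_\varepsilon(P)$ is the supremum of $H_S(P)$ minus its infimum, over $\varepsilon$-faithful structures.
6. A **modulus** is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$.

Faithfulness is preserved by rigid motions, by restriction to an affine subspace, and by scaling space and $\hat S$ by the same factor.

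**Definition 1.2.2.** (the measure on cells): Let $w$ be the product of $\hat S$ and counting measure. A pair $(s,i)$ is written as its cell $B=\{x:s(x)=i\}$. Thus
$$H_S(P)=\int P(B)\log\frac1{P(B)}\,dw .$$
The **tail** $T_S(t)$ is the same integral restricted to cells with $P(B)\le e^{-t}$.

We have $\int 1_B(x)(1-1_B(y))\,dw=D_S(x,y)$. Hence, for independent $Y\sim Q$ and $Y'\sim Q'$,

**[1]** $\quad\displaystyle\int Q(B)(1-Q'(B))\,dw=\mathbb E D_S(Y,Y').$

Put $N(x)=w\{B\ni x:P(B)\le\frac12\}$. For an $\varepsilon$-faithful structure, [1] gives $N(x)\le2\,\mathbb E|x-X|$, and so

**[2]** $\quad\|N\|_{L^2(P)}\le3\tau.$

## Section 1.3 The hyperplane structure

**Definition 1.3.1.** The **hyperplane structure** $E$ consists of the cuts $x\mapsto1[\langle g,x\rangle>r]$, with measure $\sqrt{\pi/2}\,d\gamma(g)\,dr$.

This is Crofton's measure, and $D_E(x,y)=\sqrt{\pi/2}\,\mathbb E|\langle G,x-y\rangle|=|x-y|$. Its entropy is
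$$H_E(P)=\sqrt{\pi/2}\int H_R(\langle g,X\rangle)\,d\gamma(g),$$
where $H_R=\int H(F(r),1-F(r))\,dr$ is the entropy that (1) assigns to a real variable with distribution function $F$. So $H_E$ is independent of coordinates and equals $H_R$ on every line. For a Gaussian source it is a constant multiple of $\mathbb E|X-\mathbb EX|$, and lies between $c\tau$ and $C\tau$.

For a finite set $A$, let $W_S(A)=\hat S\{s:s\text{ is not constant on }A\}$.

**Theorem 1.3.2.** (small samples): For each $k$ there is a modulus $\omega_k$ such that, for every $n$, every $\varepsilon$-faithful structure and every $A\subset\mathbb R^n$ with at most $k$ points,
$$|W_S(A)-W_E(A)|\le\omega_k(\varepsilon)\operatorname{diam}A.$$

**Proof**: See the Appendix.

## Section 1.4 Reduction to small cells

**Lemma 1.4.1.** For each $t_0\ge1$ there is a modulus $\tilde\omega_{t_0}$ such that, for every $n$, every source and every $\varepsilon$-faithful structure,
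$$H_S\le H_E+\tilde\omega_{t_0}(\varepsilon)\tau+T_S(t_0),\qquad H_E\le H_S+\tilde\omega_{t_0}(\varepsilon)\tau+T_E(t_0).$$

**Proof**: Write $p=P(B)$. Let $\eta_J(p)=\sum_{j=1}^Jp(1-p)^j/j$, a partial sum of the series for $p\log(1/p)$. This polynomial vanishes at 0 and 1, so it is a linear combination of the polynomials $p-p^k$, $2\le k\le J+1$.

For independent copies $X_i$ of $X$,
$$\int(p-p^k)\,dw=\mathbb E\,W_S(\{X_1,\dots,X_k\}).$$
The expected diameter of this sample is at most $2k\tau$. By 1.3.2, the values of $\int\eta_J\,dw$ for $S$ and for $E$ differ by at most $\omega'_J(\varepsilon)\tau$, where the modulus $\omega'_J$ depends only on $J$.

The remainder $p\log(1/p)-\eta_J(p)$ is nonnegative. For $p>e^{-t_0}$ it is at most $p(1-p)e^{t_0}/J$. By [1], its integral is therefore at most $2\tau e^{t_0}/J+T_S(t_0)$, and likewise for $E$. Take $\tilde\omega_{t_0}=\inf_J(\omega'_J+2e^{t_0}/J)$. ∎

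# Part 2 – Arbitrary sources

In sections 2.1 and 2.2 the structure is $\varepsilon$-faithful, and the proofs use the normalization $\mathbb EX=0$, $\tau=1$. Let $Z=G/\sqrt n$, and let $Q_{x,r}$ be the law of $x+rZ$.

## Section 2.1 Three estimates on cells

**Lemma 2.1.1.** For $x\in\mathbb R^n$ and $r,q>0$:

1. $w\{B\ni x:Q_{x,r}(B)<\frac14\}\le4\varepsilon r$.
2. $w\{B:|Q_{x,r}(B)-Q_{0,r}(B)|\ge\frac18\}\le C(|x|^2/r+\varepsilon r)$.
3. $w\{B:P(B)\le\frac12,\ Q_{0,r}(B)\ge q\}\le2(r+1)/q$.

**Proof**: For 1., faithfulness gives
$$D_S(x-rZ,x)+D_S(x,x+rZ)-D_S(x-rZ,x+rZ)\le2\varepsilon r|Z|.$$
Each partition contributes a nonnegative integrand to the left side. The integrand is at least 1 when both points $x\pm rZ$ miss the cell of $x$. For the cells in 1. this has probability at least $\frac12$. Take expectations, using $\mathbb E|Z|\le1$.

For 2., we use the energy distance identity (see (9)). Apply [1] to the four terms of
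$$(a-b)^2=a(1-b)+b(1-a)-a(1-a)-b(1-b).$$
With $Y=\sqrt2\,rZ$ this gives
$$\int(Q_{x,r}(B)-Q_{0,r}(B))^2\,dw\le2\big(\mathbb E|x+Y|-\mathbb E|Y|\big)+2\varepsilon\,\mathbb E|Y|.$$
For $n\ge2$, symmetry of $Y$ and concavity of the square root give
$$\mathbb E|x+Y|-\mathbb E|Y|\le\mathbb E\sqrt{|x|^2+|Y|^2}-\mathbb E|Y|\le\tfrac12|x|^2\,\mathbb E|Y|^{-1}\le C|x|^2/r.$$
For $n=1$ the final bound also holds, since $\mathbb E|x+Y|$ is even in $x$ and has second derivative at most $C/r$. Chebyshev's inequality proves 2.

For 3., apply Markov's inequality to $\int Q_{0,r}(B)(1-P(B))\,dw\le\mathbb E|rZ-X|\le r+1$. ∎

## Section 2.2 The entropy of small cells

**Theorem 2.2.1.** For every source, every $\varepsilon$-faithful structure and every $t_0\ge1$,
$$T_S(t_0)\le C\tau\,(1/t_0+\varepsilon n).$$

**Proof**: For $t\ge1$ let $M(t)$ be the $(w\times P)$-measure of the pairs $(B,x)$ with $x\in B$ and $P(B)\le e^{-t}$. We bound it in two ways.

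First take $r=t^2$. Each pair falls under 2.1.1.1, under 2.1.1.2, or under 2.1.1.3 with $q=\frac18$. In the last case each cell contributes probability at most $e^{-t}$. Hence

**[3]** $\quad M(t)\le C(\varepsilon r+1/r+re^{-t})\le C(t^{-2}+\varepsilon t^2).$

Now suppose also that $t\ge2\log n$. By [2], Cauchy–Schwarz and Chebyshev, pairs with $|x|>t^2$ have measure at most $3t^{-2}$. For any other $x$, choose $i\ge0$ with $2^i\le1+|x|<2^{i+1}$, and put
$$\rho_i=2^{i+2}\sqrt{n/t},\qquad r_i=\rho_i\,e^{-t/(8n)}.$$
By 2.1.1.1 and $\mathbb E|X|\le1$, pairs with $Q_{x,r_i}(B)<\frac14$ have measure at most $C\varepsilon\sqrt{n/t}\,e^{-t/(8n)}$.

Consider a remaining pair. Since $dQ_{x,r_i}/dQ_{x,\rho_i}\le(\rho_i/r_i)^n$, we have $Q_{x,\rho_i}(B)\ge\frac14e^{-t/8}$. By Cauchy–Schwarz,
$$Q_{x,\rho_i}(B)^2\le e^{n|x|^2/\rho_i^2}\,Q_{0,\rho_i}(B)\le e^{t/4}Q_{0,\rho_i}(B).$$
Thus $Q_{0,\rho_i}(B)\ge e^{-t/2}/16$. By 2.1.1.3, the remaining pairs have measure at most
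$$\sum_{2^i\le1+t^2}32(\rho_i+1)e^{-t/2}\le Ct^2\sqrt n\,e^{-t/2}\le Ct^{-2}.$$
We conclude that, for $t\ge\max(1,2\log n)$,

**[4]** $\quad M(t)\le C\big(t^{-2}+\varepsilon\sqrt{n/t}\,e^{-t/(8n)}\big).$

Finally, $T_S(t_0)\le\sum2tM(t)$, summed over $t=t_0,2t_0,4t_0,\dots$. Use [3] for $t<2\log n$ and [4] otherwise. The terms without $\varepsilon$ sum to at most $C/t_0$. The others sum to at most $C\varepsilon(\log^3n+n)\le C\varepsilon n$. ∎

## Section 2.3 The critical accuracy $1/n$

**Theorem 2.3.1.** (arbitrary sources): There is a universal modulus $\omega$ such that the following hold for all $n\ge1$ and $0\le\varepsilon\le1$.

1. For every source and every $\varepsilon$-faithful structure on $\mathbb R^n$,
$$-\omega(\varepsilon)\tau\le H_S(P)-H_E(P)\le(\omega(\varepsilon)+C\varepsilon n)\,\tau.$$
In particular, $D_S(x,y)\equiv|x-y|$ implies $H_S=H_E$.
2. Some finitely supported source has $\Delta_\varepsilon(P)\ge c\,\varepsilon n\tau$.

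Consequently, along any sequence of pairs $(n,\varepsilon)$, we have $\sup_P\Delta_\varepsilon(P)/\tau\to0$ if and only if $\varepsilon n\to0$.

**Proof**: For 1., insert 2.2.1 into 1.4.1, recalling that $E$ is 0-faithful. The proof of 1.4.1 then also shows that both entropies are finite. Take $\omega=\inf_{t_0}(\tilde\omega_{t_0}+C/t_0)$.

For 2., note that if $D_{S'}(x,y)\le|x-y|$ everywhere, then both $(1-\varepsilon)E$ and $(1-\varepsilon)E+\varepsilon S'$ are $\varepsilon$-faithful. Therefore

**[5]** $\quad\Delta_\varepsilon(P)\ge\varepsilon H_{S'}(P).$

Let $P$ be uniform on a maximal $\frac12$-separated subset $A$ of the unit ball. Then $\tau\le1$, and comparison of volumes gives $|A|\ge2^n$. For each $a\in A$ and $0<r<\frac14$, cut out the ball of radius $r$ about $a$, with weight $\frac12dr$. Writing $f_a(x)=(\frac14-|x-a|)_+$, we obtain
$$D_{S'}(x,y)=\tfrac12\sum_a|f_a(x)-f_a(y)|\le|x-y|,$$
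because at most two terms are nonzero. Also $H_{S'}(P)\ge\frac18\log|A|\ge cn$. ∎

# Part 3 – Gaussian sources

Let $P$ be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put
$$\tau^2=\sum_k\lambda_k,\qquad\Lambda^2=\sum_kk\lambda_k .$$
In sections 3.1 and 3.2 we restrict the structure to the support of $P$ and change coordinates. The source becomes $\gamma$, all $\lambda_k$ are positive, and faithfulness refers to the norm $\|v\|=(\sum_k\lambda_kv_k^2)^{1/2}$. The notation $|v|$ keeps its usual meaning.

## Section 3.1 Perimeters of cells

**Definition 3.1.1.** (perimeter and chord rate): Let $K$ be a diagonal matrix with entries $K_k\ge0$.

1. Let $U_\delta f(x)=\mathbb Ef(e^{-\delta}x+\sqrt{1-e^{-2\delta}}\,G)$. The **perimeter** of $B$ is
$$\operatorname{Per}_K(B)=\lim_{\delta\downarrow0}\frac1{\sqrt{2\pi}}\int|K\nabla U_\delta1_B|\,d\gamma .$$
The integral increases as $\delta\downarrow0$, by the semigroup property and $\nabla U_\delta=e^{-\delta}U_\delta\nabla$.
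2. Let $\xi_h=\cos(hK)G+\sin(hK)G'$, with $G'$ an independent copy of $G$. For $h>0$, the **chord rate** of $B$ is
$$a_{K,h}(B)=\Pr(\xi_0\in B,\ \xi_h\notin B)/h .$$

The first part of the next lemma is the rotation argument of Maurey and Pisier (10); see also (11).

**Lemma 3.1.2.** For an $\varepsilon$-faithful structure:

1. $a_{K,h}(B)\le\operatorname{Per}_K(B)$.
2. $\int a_{K,h}\,dw\ge(1-\varepsilon-h^2\max_kK_k^2)\,\mathbb E\|KG\|$.
3. $(1-\varepsilon)\,\mathbb E\|KG\|\le\int\operatorname{Per}_K\,dw\le\mathbb E\|KG\|$.

**Proof**: At each time, $\xi_h$ is standard Gaussian and its velocity is $K$ times an independent standard Gaussian. So $f_B=U_\delta1_B$ satisfies
$$\mathbb E|f_B(\xi_h)-f_B(\xi_0)|\le h\sqrt{2/\pi}\int|K\nabla f_B|\,d\gamma .$$
As $\delta\downarrow0$ the left side tends to $2h\,a_{K,h}(B)$. This proves 1.

Next, $\int a_{K,h}\,dw=\mathbb ED_S(\xi_0,\xi_h)/h$, and $\xi_h-\xi_0$ has the law of $2\sin(hK/2)G$. Faithfulness and $|\sin z|\ge z-z^3/6$ give 2. Letting $h\downarrow0$ and using 1. gives the lower bound in 3.

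Finally, $\int|f_B(x)-f_B(y)|\,dw\le2\|x-y\|$. Fatou's lemma gives $\int|\langle v,\nabla f_B(x)\rangle|\,dw\le2\|v\|$ for all $x,v$. Average over $v=KG$ and $x\sim\gamma$, and apply monotone convergence as $\delta\downarrow0$. ∎

**Lemma 3.1.3.** (small cells have large perimeter): For each $t\ge100$ there is a function $\psi_t\ge0$ with $\|\psi_t\|_{L^2(\gamma)}\le Ce^{-ct}$ and the following property. If $\gamma(B)\le e^{-t}$ and $K_k\ge\min(k,t)/\sqrt t$ for all $k$, then
$$t\,\gamma(B)\le C_1\operatorname{Per}_K(B)+2\int_B\psi_t\,d\gamma,$$
where $C_1$ is universal.

**Proof**: See the Appendix.

## Section 3.2 The entropy of small Gaussian cells

Charging each scale of cells separately would spend the error $\varepsilon$ once per scale. The following proof uses a single test for a whole group of scales. It shows that, in aggregate, the perimeter of a cell must be nearly proportional to its chord rate. Small cells violate this proportion.

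**Theorem 3.2.1.** For every Gaussian source, every $\varepsilon$-faithful structure and every $t_0\ge100$,
$$T_S(t_0)\le C\big(\tau t_0^{-1/4}+\varepsilon\Lambda\big).$$

**Proof**: Call $t_0,2t_0,4t_0,\dots$ the scales. For a scale $t$ let
$$\mathcal B_t=\{B:e^{-2t}<\gamma(B)\le e^{-t}\},\qquad\mu_t=\int_{\mathcal B_t}\gamma(B)\,dw .$$
Each $\mu_t$ is finite by [2], and $T_S(t_0)\le\sum_t2t\mu_t$.

*Step 1: grouping the scales.* Define
$$K^{(t)}_k=\min(k,\ t,\ k^2/t_0)^{1/2},\qquad L_t^2=\mathbb E\|K^{(t)}G\|^2 .$$
Then $L_t$ is positive and nondecreasing, and $L_t\le\min(\Lambda,\sqrt t\,\tau)$. Group the scales by the value of $\lfloor\log_2L_t\rfloor$.

Fix a group, with least scale $u$. Let $K=K^{(u)}$, and let $K'$ be the largest $K^{(t)}$ in the group. It exists because $K^{(t)}$ is eventually constant. Write $L,L'$ for the corresponding values of $L_t$, so that $L\le L'\le2L$.

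For every $t$ in the group, $K'_k\ge K_k^{(t)}\ge\min(k,t)/\sqrt t$. Integrating 3.1.3 over $\mathcal B_t$ and using [2] gives

**[6]** $\quad\displaystyle t\mu_t\le C_1\int_{\mathcal B_t}\operatorname{Per}_{K'}\,dw+C\tau e^{-ct}.$

*Step 2: one test for the group.* Put
$$K''=(K^2+K'^2)^{1/2},\quad L''=(L^2+L'^2)^{1/2},\quad\alpha=\frac L{L''},\quad\beta=\frac{L'}{L''},\quad h=\frac{20C_1}u,$$
and define the defect of a cell by
$$d(B)=\operatorname{Per}_{K''}(B)-\alpha\,a_{K,h}(B)-\beta\operatorname{Per}_{K'}(B).$$
All three terms are $w$-integrable by 3.1.2. Since $\alpha^2+\beta^2=1$, we have $\alpha|Kz|+\beta|K'z|\le|K''z|$ for every vector $z$. Together with 3.1.2.1, this shows that $d\ge0$.

Moreover $\beta\le2/\sqrt5<0.9$ and $K''\ge K'$, so
$$d(B)\ge\tfrac1{10}\operatorname{Per}_{K'}(B)-\gamma(B)/h .$$
Integrate this over each $\mathcal B_t$ in the group. Using [6], $t\ge u$, and $d\ge0$ on all other cells, we get

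**[7]** $\quad\displaystyle\sum_{t\text{ in the group}}t\mu_t\le20C_1\int d\,dw+C\tau\sum_{t\text{ in the group}}e^{-ct}.$

*Step 3: the total defect.* Let $v=\max_kK_k'^2\lambda_k$. The Gaussian Poincaré inequality bounds the variances of $\|KG\|$ and $\|K'G\|$ by $v$. Hence
$$\mathbb E\|KG\|\ge L-v/L,\qquad\mathbb E\|K'G\|\ge L'-v/L',\qquad\mathbb E\|K''G\|\le L''.$$
Since $K_k^2\le u$ and $\alpha L+\beta L'=L''$, Lemma 3.1.2 gives

**[8]** $\quad\displaystyle\int d\,dw\le(\varepsilon+h^2u)L''+\frac{2v}{L''}\le C\Big(\varepsilon L+\frac Lu+\frac vL\Big).$

*Step 4: summing over groups.* The values of $L$ lie in distinct dyadic intervals and do not exceed $\Lambda$. So $\sum\varepsilon L\le C\varepsilon\Lambda$. The values of $u$ are distinct scales, so $\sum L/u\le\tau\sum u^{-1/2}\le C\tau t_0^{-1/2}$.

For the last term of [8], let $k$ attain the maximum defining $v$. Since $\lambda_k\le\tau^2/k$, the definition of $K'$ gives $v\le\tau^2$ and $v/k\le\tau^2/t_0$. For $k/2\le l\le k$ we have $K'_l\ge K'_k/2$ and $\lambda_l\ge\lambda_k$, so $L'^2\ge kv/8$. These bounds imply
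$$\frac vL\le C\min\Big(L,\ \frac{\tau^2}L,\ \frac\tau{\sqrt{t_0}}\Big)\le C\tau t_0^{-1/4}\min\Big(\frac L\tau,\frac\tau L\Big)^{1/2}.$$
The right side sums over groups to at most $C\tau t_0^{-1/4}$. Substituting in [7] completes the proof. ∎

## Section 3.3 The critical accuracy $\tau/\Lambda$

The lower bound uses correlated sampling (12, 13), which was applied to rounding Euclidean space in (14).

**Lemma 3.3.1.** Let $X$ be Gaussian in $\mathbb R^m$, with all covariance eigenvalues at least $\sigma^2>0$. There is a structure with $D_S(x,y)\le|x-y|/\sigma$ whose entropy for $X$ is at least $\frac m2\log2$.

**Proof**: Let $q_x$ be the density of $x+\sigma G$. Take a Poisson process of points $(z_i,b_i,t_i)$ in $\mathbb R^m\times(0,\infty)^2$ with Lebesgue intensity, and let $\hat S$ be its law. Let $s(x)$ be the index minimizing $t_i$ among points with $b_i\le q_x(z_i)$. Use a default label on the null event that this is undefined.

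Among points under the graph of $\max(q_x,q_y)$, the one with least $t_i$ is uniformly placed. If it lies under both graphs, then $s(x)=s(y)$. Therefore
$$D_S(x,y)\le\|q_x-q_y\|_1\le|x-y|/\sigma .$$

Let $X$ be independent of the process $\mathcal P$. Given $X=x$, the point $Y=z_{s(X)}$ has density $q_x$. Hence
$$H_S\ge I(X;Y\mid\mathcal P)=I(X;Y,\mathcal P)\ge I(X;X+\sigma G)\ge\tfrac m2\log2.\qquad∎$$

**Theorem 3.3.2.** (Gaussian sources): There is a universal modulus $\omega$ such that the following hold for every $n$, every Gaussian source in $\mathbb R^n$ and every $0\le\varepsilon\le1$.

1. Every $\varepsilon$-faithful structure satisfies
$$-\omega(\varepsilon)\tau\le H_S(P)-H_E(P)\le\omega(\varepsilon)\tau+C\varepsilon\Lambda .$$
2. $\Delta_\varepsilon(P)\ge c\,\varepsilon\Lambda$.
3. The supremum of $H_S(P)$ over $\varepsilon$-faithful structures lies between $c(\tau+\varepsilon\Lambda)$ and $C(\tau+\varepsilon\Lambda)$.

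Consequently, along any sequence of Gaussian sources and errors, $\Delta_\varepsilon(P)/H_E(P)\to0$ if and only if $\varepsilon\Lambda/\tau\to0$.

**Proof**: For 1., insert 3.2.1 into 1.4.1 and take $\omega=\inf_{t_0\ge100}(\tilde\omega_{t_0}+Ct_0^{-1/4})$.

For 2., return to Euclidean coordinates. Consider the integers $j\ge0$ for which $2^j\le n$ and $\sigma_j^2=\lambda_{2^j}$ is positive. Let $\pi_j$ be the orthogonal projection on the span of the eigenvectors with indices $2^{j-1}<k\le2^j$. Its rank is at least $2^{j-1}$. Put
$$\Lambda_0^2=\sum_j4^j\sigma_j^2\ge\Lambda^2/2 .$$
Apply 3.3.1 to $\pi_jX$ with $\sigma=\sigma_j$, pull the structure back by $\pi_j$, and give it weight $2^j\sigma_j^2/\Lambda_0$. By Cauchy–Schwarz, the sum $S'$ of these structures satisfies
$$D_{S'}(x,y)\le\sum_j\frac{2^j\sigma_j}{\Lambda_0}|\pi_j(x-y)|\le|x-y|.$$
Its entropy is at least $c\sum_j4^j\sigma_j^2/\Lambda_0=c\Lambda_0$. Now use [5].

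Statement 3. and the final assertion follow from 1. and 2., since $c\tau\le H_E\le C\tau$ and $\Lambda\ge\tau$. ∎

## Section 3.4 Discussing $H_E$

Euclidean distance, reproduced exactly, leaves no freedom in the entropy. With a small error the entropy can fall only slightly, by at most $\omega(\varepsilon)\tau$ in any dimension. It can rise much more. For the standard Gaussian, $H_E$ has order $\sqrt n$, while every fixed $\varepsilon>0$ permits entropy of order $n$.

This sensitivity comes from the weight that the logarithm gives to rare cells. If Shannon entropy is replaced by $1-\sum_ip_i^k$ for a fixed integer $k\ge2$, Theorem 1.3.2 gives stability independent of dimension.

Two matters are left open. The modulus $\omega$ comes from compactness, and no rate for it is proved. The critical accuracy for an individual non-Gaussian source is not determined, although $\varepsilon n\to0$ always suffices.

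# Appendix

**Theorem 1.3.2.** For each $k$ there is a modulus $\omega_k$ such that $|W_S(A)-W_E(A)|\le\omega_k(\varepsilon)\operatorname{diam}A$ for every $\varepsilon$-faithful $S$ and every $A$ with at most $k$ points, in every dimension.

**Proof**: Let $\omega_k(\varepsilon)$ be the best constant. It is nondecreasing and at most $k$. Suppose that it does not tend to 0.

Restrict to the affine hull of $A$, which leaves $W_E(A)$ unchanged, and rescale to diameter 1. Along a subsequence the dimension $m<k$ is fixed and, after translation, the points of $A$ converge. Each $W_S$ is 1-Lipschitz in each point. We thus obtain one set $A\subset\mathbb Q^m$, and $\varepsilon_i$-faithful structures $S_i$ with $\varepsilon_i\to0$, for which $|W_{S_i}(A)-W_E(A)|$ stays away from 0.

*A limit structure.* The equivalence relations on $\mathbb Q^m$ form a compact metrizable space in the product topology. Remove the relation with a single class. What remains is covered by the compact open sets $\{x\not\sim y\}$, whose $\hat S_i$-measures are at most $|x-y|$.

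A subsequence therefore converges vaguely to a Radon measure $\hat S$. Measures of compact open sets converge. Hence $D_S(x,y)=|x-y|$ on $\mathbb Q^m$, and $W_{S_i}(A)\to W_S(A)$.

*Its partitions are hyperplane cuts.* For rational points with $y\in[x,z]$, the nonnegative function
$$1[x\not\sim y]+1[y\not\sim z]-1[x\not\sim z]$$
has integral zero. For almost every partition, then, $y$ belongs to the cell of $x$ or of $z$ in all such triples. Each cell and its complement are closed under rational convex combinations.

Their convex hulls are disjoint, since a feasible system of rational linear inequalities has a rational solution. A hyperplane weakly separates the hulls. So each cell contains all rational points of an open half-space. No three open half-spaces are pairwise disjoint. There are thus exactly two cells, and they determine a hyperplane. Let $\nu$ be the resulting measure on hyperplanes.

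Enclose a ball of radius $R$ in the interior of a rational simplex of comparable size. A hyperplane meeting the ball strictly separates two vertices, so such hyperplanes have measure $O_m(R)$. In particular, the hyperplanes through a given point form a null set. By continuity, those meeting $[x,y]$ have measure $|x-y|$ for all real $x,y$.

*The measure is Crofton's.* Regard $\nu$ as a measure on pairs $(\theta,r)$ with $|\theta|=1$, invariant under a joint change of sign. Apply the last identity to the segment from $a+G$ to $a+G+hv$. Take expectations, divide by $h$, and let $h\downarrow0$. The bound $O_m(R)$ justifies dominated convergence, and gives
$$\int|\langle\theta,v\rangle|\,\varphi(r-\langle\theta,a\rangle)\,d\nu=|v|\qquad\text{for all }a,v .$$
The measure $\nu_0$ of $E$ satisfies the same identity.

A finite even measure on the sphere is determined by its integrals of the functions $|\langle\theta,v\rangle|$ (section 3.5 of (15)). Hence, for every continuous $f$ and every $a$,
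$$\int f(\theta)\,\varphi(r-\langle\theta,a\rangle)\,d(\nu-\nu_0)=0 .$$
Differentiate $j$ times at $a=0$. This produces the factors $\theta_{i_1}\cdots\theta_{i_j}$. Replace $f$ by $f\theta_{i_1}\cdots\theta_{i_j}$ and sum over the indices, to get
$$\int f(\theta)\,\varphi^{(j)}(r)\,d(\nu-\nu_0)=0 .$$
The functions $\varphi^{(j)}/\varphi$ span the polynomials. So all moments of the $r$-marginal of $f(\theta)\varphi(r)(\nu-\nu_0)$ vanish. This marginal has Gaussian tails and is therefore zero. As $f$ is arbitrary, $\nu=\nu_0$.

It follows that $W_S(A)=W_E(A)$, a contradiction. ∎

**Lemma 3.1.3.** For $t\ge100$ there is $\psi_t\ge0$ with $\|\psi_t\|_{L^2(\gamma)}\le Ce^{-ct}$ such that, whenever $\gamma(B)\le e^{-t}$ and $K_k\ge\min(k,t)/\sqrt t$ for all $k$,
$$t\,\gamma(B)\le C_1\operatorname{Per}_K(B)+2\int_B\psi_t\,d\gamma .$$

**Proof**: Put $m=\min(n,\lfloor t/100\rfloor)$. Write $x=(y,z)$, where $y$ consists of the first $m$ coordinates, and define
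$$\psi_t=(|y|^2-t/4)_+ .$$
The bound on its norm follows from $\int e^{|y|^2/4}d\gamma=2^{m/2}\le e^{t/200}$.

Assume $b=\gamma(B)>0$, and let $p(y)$ be the Gaussian measure of the section of $B$ at $y$. Let $f_\delta=U_\delta1_B$ and $p_\delta(y)=\int f_\delta(y,z)\,d\gamma(z)$. These functions take values in $[0,1]$, and converge in $L^1$ to $1_B$ and $p$.

*The first $m$ coordinates.* The Gagliardo–Nirenberg inequality (section 5.6.1 of (16)) states that $\|\rho\|_{m/(m-1)}^m\le\prod_k\|\partial_k\rho\|_1$ for $\rho\in W^{1,1}(\mathbb R^m)$. For $m=1$ the norm on the left is the supremum norm.

For a probability density $\rho$, combine it with Jensen's inequality, then use $\log u\le\frac kt u+\log\frac tk-1$ and $m!\ge(m/e)^m$. This gives
$$\int\rho\log\rho\le\sum_{k\le m}\log\|\partial_k\rho\|_1\le\sum_{k\le m}\frac kt\|\partial_k\rho\|_1+m\log\frac tm .$$
Apply this to $\rho=p_\delta\varphi/b$. We have $|\partial_k\rho|\le(|\partial_kp_\delta|+p_\delta|y_k|)\varphi/b$, and
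$$\sum_{k\le m}\frac kt|\partial_kp_\delta|\le\int|K\nabla f_\delta|\,d\gamma(z),\qquad\sum_{k\le m}\frac kt|y_k|\le\frac{m+|y|^2}2 .$$
Also $-\log\varphi(y)\le m+|y|^2/2$ and $\frac32m+m\log(t/m)\le0.07t$. Multiplying by $b$ and letting $\delta\downarrow0$ yields

**[9]** $\quad\displaystyle\int p\log\frac pb\,d\gamma\le\sqrt{2\pi}\operatorname{Per}_K(B)+\int_B|y|^2\,d\gamma+0.07\,tb .$

*The other coordinates.* Let $\mathcal I=\varphi\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Bobkov's inequality (17) gives, for smooth $f$ with values in $[0,1]$,
$$\mathcal I\Big(\int f\,d\gamma\Big)\le\int\big(\mathcal I(f)+|\nabla f|\big)\,d\gamma .$$
Apply it to $f_\delta(y,\cdot)$ and integrate over $y$. Since $K_k\ge\sqrt t/100$ for $m<k\le n$, and $\mathcal I(0)=\mathcal I(1)=0$, the limit is

**[10]** $\quad\displaystyle\sqrt t\int\mathcal I(p)\,d\gamma\le C\operatorname{Per}_K(B).$

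If $m=n$, then $p=1_B$ and [10] is trivial.

*Combining the two.* From $t\le\log(1/b)$ we get, wherever $p>0$,
$$t\le\log_+(p/b)+\min\big(t,\log(1/p)\big).$$
Multiply by $p$. For the first term use $p\log_+(p/b)\le p\log(p/b)+b$. For the second, the standard bound $\mathcal I(p)\ge cp\sqrt{\log(1/p)}$ for $p\le\frac12$ gives
$$p\min\big(t,\log(1/p)\big)\le p+C\sqrt t\,\mathcal I(p).$$
Integrating and using [9] and [10],
$$tb\le C\operatorname{Per}_K(B)+\int_B|y|^2\,d\gamma+(0.07t+2)\,b .$$
Since $|y|^2\le\psi_t+t/4$ and $0.07t+2\le t/4$, the lemma follows. ∎
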